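# A short proof that joint maximum likelihood of phylogenies and ancestral states is not consistent

Claude

*Autonomous unpublished manuscript*

## Abstract

A phylogenetic likelihood can be maximized over ancestral states instead of being summed over them. The main theorem of Shaw and Matsen says that this joint method, applied to two three-parameter families of four-taxon trees, can prefer the wrong topology even with infinitely long sequences. We give a short proof. The wrong tree can give every site probability 1/16, and a bound on each pair of sister tips shows that the true tree does worse on average. No optimal ancestral states need to be found. The resulting region of inconsistency is an explicit quarter disc, which contains the region certified by the original bounds. We also show that the equalities between branch lengths assumed in the theorem cannot be dropped when all branches are very long.

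## Introduction

Likelihood methods in phylogenetics must deal with the unobserved states at the internal nodes of a tree. The usual choice is to sum over them. Barry and Hartigan [1987] proposed to optimize them together with the tree, a method also called ancestral maximum likelihood, and Sagulenko et al. [2017] use it as a fast approximation. Every new site then brings new parameters, so there is reason to doubt that the estimates converge to the truth.

Mossel et al. [2009] proved that they need not: the method can shrink all interior branches to length zero. Shaw and Matsen [2017] compare two four-taxon trees whose pendant branch lengths are equal in pairs. Their main result, Theorem 1, states that the wrong tree has strictly greater limiting likelihood for a set of generating parameters. Their argument tabulates every site pattern and ancestral assignment on both trees, bounds the likelihood in three cases on one tree and two on the other, and compares the bounds in a plot.

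In this paper we prove that theorem by evaluating the likelihood at one point and applying Gibbs's inequality to a pair of sister tips. The choice of point adapts an idea of Mossel et al. [2009]. The proof is self-contained.

## Phylogenetic maximum likelihood

We use the binary symmetric model with states $\pm1$. One node receives a uniformly random state, and the state changes independently across each branch with probability $(1-\theta)/2$, where $\theta\in[0,1]$ is the *fidelity* of the branch. The probability of a full assignment of states is therefore $1/2$ times one factor per branch. Two tips differ with probability $(1-\rho)/2$, where $\rho$ is the product of the fidelities on the path between them.

The *Farris tree* $\tau_1$ has sister pairs $\{1,3\}$ and $\{2,4\}$. The *Felsenstein tree* $\tau_2$ has sister pairs $\{1,2\}$ and $\{3,4\}$. We list fidelities as $\{\theta_1,\dots,\theta_5\}$, with $\theta_5$ on the interior branch and $\theta_i$ on the branch to tip $i\le4$. As in Shaw and Matsen [2017], the sites $\mathbf y_1,\dots,\mathbf y_n$ are independent copies of a tip pattern $Y$ generated on $\tau_1$ with fidelities $t^*$, and each tree is fitted with fidelities $t$, where

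$$t^*=\{x^*,y^*,x^*,y^*,y^*\},\qquad t=\{x,y,x,y,w\},\qquad x,y,w\in[0,1].$$

Logarithms are to base 2, with $\log0=-\infty$, and $H(p)=-p\log p-(1-p)\log(1-p)$. Gibbs's inequality says that $\sum_j p_j\log q_j\le\sum_jp_j\log p_j$ for probability vectors $p$ and $q$.

### Two forms of the objective

Write $\mathbf h$ for the states at the two internal nodes. Joint inference maximizes

$$L'_n(\tau,t)=\prod_{i=1}^n\max_{\mathbf h}\Pr(\mathbf y_i,\mathbf h\mid\tau,t).$$

As $n\to\infty$, the quantity $\frac1n\log L'_n(\tau,t)$ converges almost surely to

$$\ell(\tau,t)=\mathbb E\,\log\max_{\mathbf h}\Pr(Y,\mathbf h\mid\tau,t).$$

This is the function $\ell_{\tau_1,t^*}$ defined in the main text of Shaw and Matsen [2017].

Their appendix computes with a different function. The entries of their Tables S2–S4 are used as conditional probabilities of $\mathbf h$ given $Y$, but each is twice a joint probability. As a result their equation (9) is, up to an additive constant, $\ell+m$, where

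$$m(\tau,t)=\mathbb E\,\log\Pr(Y\mid\tau,t)$$

is the marginal log-likelihood. We prove the theorem for both $\ell$ and $\ell+m$, so that either reading is covered.

## Inconsistency of joint inference

We state the results here and prove them in the Appendix. Let

$$R=\{(x^*,y^*):\ x^*,y^*>0,\ \ (x^*)^2+(y^*)^2\le 1/5\}.$$

### Inconsistency in topology estimation

The following is Theorem 1 of Shaw and Matsen [2017], with the bounds and the parameter set made explicit.

**Theorem 1.** *Let $t^*=\{x^*,y^*,x^*,y^*,y^*\}$ and $t=\{x,y,x,y,w\}$, and put*

$$C_0=-1-2H\!\left(\frac{1-(x^*)^2}{4}\right)-2H\!\left(\frac{1-(y^*)^2}{4}\right),\qquad C_1=-4.$$

*For every $(x^*,y^*)\in R$,*

$$\max_t\ \ell(\tau_1,t)\ \le\ C_0\ <\ C_1\ \le\ \max_t\ \ell(\tau_2,t).$$

*The same holds for $\ell+m$, with $C_0-4+\log(26/25)$ and $C_1-4$ in place of $C_0$ and $C_1$.*

The reason is easiest to see when the four tips are independent fair coins. On $\tau_2$, setting $x=1$ lets each internal node copy a tip, and every site can be given probability $1/16=32/512$. On $\tau_1$ the two branches of fidelity $x$ meet at one node, which cannot copy two tips that disagree. There the geometric mean of the site probabilities is at most $27/512$.

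The preferred tree is resolved. Indeed, the two families coincide at $w=1$, so the strict inequality forces $w<1$ at every maximizer on $\tau_2$.

### Inconsistency in branch length estimation

The same bounds show that joint inference fails when the true topology is given and all five fidelities are free.

**Corollary 2.** *Let $(x^*,y^*)\in R$. No maximizer of $\ell(\tau_1,\theta)$, or of $(\ell+m)(\tau_1,\theta)$, over $\theta\in[0,1]^5$ has both $\theta_1=\theta_3$ and $\theta_2=\theta_4$. Almost surely, maximizers of $L'_n(\tau_1,\theta)$ do not converge to $t^*$.*

Separately from their Theorem 1, Shaw and Matsen [2017] argue that imposing these two equalities does not change the optimum on $\tau_1$. Corollary 2 shows that it does. Their argument uses concavity, which maximizing over ancestral states does not preserve. In fact, for very long branches the conclusion of Theorem 1 is false without the equalities.

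**Proposition 3.** *For all sufficiently small $x^*,y^*>0$,*

$$\max_{\theta\in[0,1]^5}\ell(\tau_1,\theta)\ \ge\ \max_{\theta\in[0,1]^5}\ell(\tau_2,\theta).$$

## Discussion

The closest earlier argument is that of Mossel et al. [2009]. They also work near the uniform distribution on tip patterns, and their Claim 2 uses ancestral states that copy tips. Our lower bound is an instance of that construction. The expression of optimized branch likelihoods as entropies goes back to Addario-Berry et al. [2004]. What we add is the upper bound for sister tips of equal fidelity. It holds for every ancestral assignment, so it replaces the tables and cases of Shaw and Matsen [2017] and gives an explicit region without a perturbation argument.

Theorem 1 concerns joint inference with tied branch lengths. It is thus related to the observation of Goldman [1990] that tying all branch lengths turns joint inference into parsimony, which can select the wrong tree [Felsenstein, 1978]. Mossel et al. [2009] note that their theorem does not show joint inference with free branch lengths to be positively misleading, and Theorem 1 does not show this either.

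We have not revisited Theorems 2 and 3 of Shaw and Matsen [2017], on interior branches estimated to have length zero. That phenomenon is also the subject of the later version of their paper [Shaw et al., 2019], which we cite from memory and do not use.

## Appendix

Throughout, $a=(x^*)^2$, $b=(y^*)^2$ and $c=x^*(y^*)^2$.

### Theorems and proofs

**Proof of Theorem 1.**

*Lower bound.* On $\tau_2$ take $t_0=\{1,0,1,0,0\}$. One internal node must copy tip 1 and the other must copy tip 3. The remaining three branches each contribute $1/2$. So every tip pattern has exactly one possible ancestral assignment, of joint probability $1/16$, and $\ell(\tau_2,t_0)=-4=C_1$.

*Upper bound.* On $\tau_1$ fix any $t$, and put $p=(1-x)/2\le1/2$. Whatever the ancestral states, the branches to the sister tips 1 and 3 together contribute exactly $p(1-p)$ if these tips differ, and at most $(1-p)^2$ if they agree. They differ with probability $\delta=(1-a)/2$. The expected logarithm of this contribution is therefore at most

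$$\delta\log p+(2-\delta)\log(1-p)\ \le\ -2H(\delta/2)\ =\ -2H\!\left(\frac{1-a}{4}\right),$$

by Gibbs's inequality. The same holds for tips 2 and 4, with $b$ in place of $a$. The initial state contributes $1/2$ and the interior branch at most 1. Hence $\ell(\tau_1,t)\le C_0$.

*Comparison.* The function $g(u)=H((1-u)/4)$ is concave and decreasing on $[0,1]$. On $R$ we thus have $g(a)+g(b)\ge g(0)+g(a+b)\ge g(0)+g(1/5)$, so

$$C_0\le-1-2H(1/4)-2H(1/5)=-\tfrac95+\tfrac32\log3-2\log5<-4.06<C_1.\tag{1}$$

This proves the theorem for $\ell$.

*The objective $\ell+m$.* At $t_0$ every pattern also has marginal probability $1/16$, so $m(\tau_2,t_0)=-4$. Summing over the two internal states gives the generating distribution

$$P(\sigma)=\tfrac1{16}\left[(1+a\sigma_1\sigma_3)(1+b\sigma_2\sigma_4)+c(\sigma_1+\sigma_3)(\sigma_2+\sigma_4)\right],\qquad\sigma\in\{\pm1\}^4.$$

Gibbs's inequality, Jensen's inequality and the orthogonality of distinct products of the $\sigma_i$ give

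$$m(\tau_1,t)\le\sum_\sigma P(\sigma)\log P(\sigma)\le\log\sum_\sigma P(\sigma)^2=-4+\log(1+a^2+b^2+a^2b^2+4c^2).$$

On $R$ we have $a^2b^2+4c^2=ab(ab+4b)\le2ab$, so the last argument is at most $1+(a+b)^2\le26/25$. This gives the stated bounds for $\ell+m$. They are strictly ordered by (1), because $\log(26/25)<0.06$. $\square$

*Remark.* The two bounds for $\ell$ apply equally to $\frac1n\log L'_n$, for all $t$ at once, when the two disagreement probabilities are replaced by observed frequencies. By the strong law of large numbers, on $R$ we therefore have $\max_tL'_n(\tau_1,t)<\max_tL'_n(\tau_2,t)$ for all large $n$, almost surely.

The proof of Theorem 1 uses nothing below this point.

**Proof of Corollary 2.** On $\tau_1$, the fidelities $\{1,1,0,0,0\}$ force the internal nodes to copy tips 1 and 2. This gives $\ell=m=-4$ and $L'_n=16^{-n}$. By Theorem 1, both objectives are strictly smaller whenever $\theta_1=\theta_3$ and $\theta_2=\theta_4$.

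The pattern frequencies converge almost surely. On that event, suppose that maximizers $\hat\theta_n$ converged to the interior point $t^*$. Continuity would give

$$-4\le\tfrac1n\log L'_n(\tau_1,\hat\theta_n)\to\ell(\tau_1,t^*)\le C_0<-4,$$

a contradiction. $\square$

**Proof of Proposition 3.** For a rule $f$ assigning ancestral states on $\tau_2$ to each tip pattern, let $d_e(f)$ be the probability that the two ends of branch $e$ then differ. Applying Gibbs's inequality on each branch gives, for every $\theta$,

$$\ell(\tau_2,\theta)\le-1-\min_f\sum_eH(d_e(f)).$$

We use the following result [Mossel et al., 2009, Propositions 3 and 5]. If the distribution of $Y$ is sufficiently close to uniform and $f$ attains this minimum, then deleting the branches on which $f$ ever places a change leaves exactly one tip in each component.

This applies for small $x^*,y^*$. The minimum is then the weight of a spanning tree on the four tips, where the pair $ij$ has weight $H(\Pr(Y_i\ne Y_j))=H((1-\rho_{ij})/2)$. Hence $\ell(\tau_2,\theta)\le-1-W$, where $W$ is the least weight of any such spanning tree.

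The weights decrease with $\rho_{ij}$. Here $\rho_{13}=a$, $\rho_{24}=b$, and the other four values equal $c<b$. So a lightest spanning tree can be realized on $\tau_1$, an instance of a general observation of Choi et al. [2011]:

- If $a\ge c$, then $\{12,13,24\}$ is lightest. Take $\theta=\{1,1,a,b,c\}$.
- If $a<c$, then $\{12,23,24\}$ is lightest. Take $\theta=\{c,1,c,b,1\}$.

In each case the branches of fidelity 1 force the ancestral states, and $\ell(\tau_1,\theta)=-1-W$. $\square$

### Comparison of regions

The original theorem asserts only that a suitable parameter set exists. We check here that $R$ also contains every point certified by the bounds printed in its proof.

Write $A$ and $B$ for the $C_0$ and $C_1$ of Shaw and Matsen [2017], with the constants $-\log8-\log32$ suppressed in both. Put $s=a+b$ and $r=ab$, so that $c\le s/2$ and $r\le s^2/4\le s/2$. We show that $A>B$ whenever $s\ge1/5$.

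Their bound $C^2_{\tau_1,\tau_1}$ equals

$$1+p_\emptyset+G\!\left(\tfrac{5+a}2-2p_{13},\ 1-a+2p_{13}\right)+G\!\left(\tfrac{5+b}2,\ 1-b\right),$$

where $p_\emptyset=(1+s+r+4c)/8$, $p_{13}=(1+s+r-4c)/8$, and

$$G(\alpha,\beta)=\max_u\,[\alpha\log(1+u)+\beta\log(1-u)].$$

Their $C^3_{\tau_1,\tau_1}$ is the same with $a$ and $b$ exchanged and $c$ unchanged, and $A$ is at least both. Use the one whose last term involves $\max(a,b)\ge s/2$. Evaluating the two maxima at $u=1/3$ and $u=1/2$ respectively, or both at $u=3/4$, gives

$$A\ge1.79+0.917s-0.125r+1.5c,\qquad A\ge0.459+1.82s-0.58r+3.3c.\tag{2}$$

With $z=(1+r)/2$, their lower bound is

$$B=2+(2+z+c)\log(1+z)+(2-z-c)\log(1-z).$$

Bounding both logarithms by their tangents at $z=1/2$ gives

$$B\le1.9625+1.585c+r(0.962r+1.924c-0.169).$$

The first inequality in (2) now yields

$$A-B\ge-0.1725+0.8745s-0.241s^3-0.061s^4.$$

The right side is concave for $s\ge0$ and positive at $s=1/5$ and $s=3/2$, hence positive between them. For $s\ge3/2$, the second inequality in (2), together with $r\le1$, yields $A-B\ge1.029s-1.504>0$. Thus every point with $A<B$ lies in $R$.
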